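# Hop-Limited Filters for Subgraphs: Sharp Risk Bounds and Extremal Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgraph filter estimates the output of an ambient graph filter from the input on a subset of nodes. We study the excess risk incurred when each node uses only the observations within $k$ hops. For one diffusion step of size $\zeta$ on a Laplacian Gaussian Markov random field, this risk is at most $4\zeta^2|E|/(k+1)^2$ for every graph, subset and mass parameter. The constant $4$ is optimal for every odd $k$. More generally, we consider one gradient step on a smooth, strongly log-concave Markov field whose Hessian has diagonal-dominance ratio $\rho$. We determine the worst excess risk, relative to the total Fisher information, up to an absolute constant for $\rho<1$ and exactly for $\rho\ge1$. It decays exponentially in $k$ for $\rho<1$, quadratically for $\rho=1$, and not at all for $\rho>1$. Finally, we construct ill-conditioned stationary Gaussian inputs on bounded-degree graphs for which the oracle filter removes almost all of a baseline error, while any filter that ignores a small fraction of the observations in each row removes almost none.

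## I. Introduction

Graph filters are usually designed for signals that are available at every node. In subgraph filter learning (SFL), introduced by Zhang, Ji, Zhao, Wen and Tay [1], the input is available only on a node set $U$. Paths through hidden nodes then couple distant observed nodes, so the optimal filter on $U$ can be dense even when the ambient filter has one hop.

The risk analysis in [1] works in the space $\mathcal V_k$ of filters supported on pairs at ambient distance at most $k$. The cost of this restriction, the *approximation error*, cannot be reduced by more training data. Its bound in [1, Sec. IV] is proportional to the largest eigenvalue of the input covariance and to the number $N_{>k}$ of excluded pairs. In the worked example of [1, Sec. II-C], that eigenvalue is $1/\mu$, where $\mu$ is the mass of the field. The bound therefore deteriorates as the input becomes smoother, and it gives no rate in $k$.

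We determine how far it can be improved. Our contributions are as follows.

- For the diffusion example of [1], we prove the bound $4\zeta^2|E|/(k+1)^2$, uniformly in $U$ and $\mu$. Unweighted trees show that it is best possible for every odd $k$.
- For a gradient step on a smooth, strongly log-concave Markov field, we find the worst relative approximation error as a function of $k$ and the dominance ratio $\rho$. The result is exact for $\rho\ge1$ and within an absolute constant for $\rho<1$. The matching examples are Gaussian.
- Under the general assumptions of [1], which allow any condition number, there is no uniform decay in $k$. On suitable bounded-degree graphs, $\mathcal V_k$ must have nearly the full dimension $|U|^2$ before its risk approaches that of the oracle.

### A. Related Work

*1) Decay of inverses and screening.* In the diffusion example, the oracle filter is an affine function of a Kron reduction [2]. Polynomial approximation shows that inverses of sparse matrices decay exponentially [3], but the rate vanishes as $\mu\to0$. The small influence of distant observations is known in kriging as screening [4]. Exponential screening has been proved for elliptic models with homogeneously placed observations [5], by cutoff arguments related to [6]. We also use cutoffs and Chebyshev polynomials. To treat arbitrary graphs and observation sets, we sum over all output nodes and control their overlap with a packing inequality.

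*2) Locality of log-concave fields.* Gottwald et al. [7] bound the error of local approximations to the score of a noised Markov field. Their bound depends on the condition number and assumes polynomial volume growth. Cui, Liu and Tong [8] use strict diagonal dominance to bound errors in marginals, with a constant inverse to the dominance margin. Our bound concerns the score of a marginal, needs no growth condition, and remains valid at zero margin. It rests on the Helffer–Sjöstrand representation [9], [10], viewed as an elliptic problem as in [11], and on the Brascamp–Lieb inequality [12].

*3) Hidden variables and codes.* Marginalization is well known to make sparse precision matrices dense [13]. Precision matrices built from sparse expander designs give lower bounds for the preconditioned Lasso [14]. Our last example has the same algebraic form. It combines Gallager's codes [15] with distance amplification in the spirit of [16].

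*Organization of the paper.* Section II formulates the problem and Section III states the risk bounds. Section IV gives the extremal constructions. The appendices prove the upper bounds and a combinatorial lemma.

*Notations.* The graph $G=(V,E)$ is finite and simple, with $N$ nodes, Laplacian $L$ and hop distance $d_G$. The observed set $U$ has $N_0$ nodes. For $u\in U$ and an integer $k\ge0$, let $U_u=\{v\in U:d_G(u,v)\le k\}$. Sets used as subscripts select subvectors and submatrices.

## II. The Hop-Limited Filtering Problem

### A. Problem Formulation

**Assumption 1.** The input $x\in\mathbb R^V$ has density proportional to $e^{-H}$. The function $H$ is smooth, and each of its derivatives of order at least two is bounded. Its Hessian $Q(x)$ satisfies $Q\succeq cI$ for some $c>0$, and $Q_{ab}\equiv0$ for distinct nonadjacent $a,b$. The output is
$$y=\tau x-\zeta\nabla H(x)+w,$$
where $\tau,\zeta\in\mathbb R$ and the noise $w$ is centered, square-integrable and independent of $x$.

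Neither $c$ nor the derivative bounds enter our estimates. Write $\xi=\nabla H(x)$, and for $u\in W\subseteq V$ define
$$I_u(W)=\mathbb E\big[(\mathbb E[\xi_u\mid x_W])^2\big].$$
The least mean squared error of any estimator of $y_u$ from $x_W$ is
$$\zeta^2\big(\mathbb E\xi_u^2-I_u(W)\big)+\mathbb Ew_u^2. \tag{1}$$
Hence the best $k$-hop estimator of $y_U$ has excess risk $\zeta^2\Delta_k$ over the best estimator from all of $x_U$, where
$$\Delta_k=\sum_{u\in U}\big(I_u(U)-I_u(U_u)\big).$$
We compare $\Delta_k$ with the total Fisher information and the total coupling,
$$\mathcal J=\mathbb E\|\xi\|^2=\mathbb E\operatorname{tr}Q(x),\qquad \omega=\sum_{\{a,b\}\in E}\mathbb E|Q_{ab}(x)|.$$
Always $0\le\Delta_k\le\mathcal J$.

**Definition 1.** The input is *$\rho$-dominant* if $\sum_{b\ne a}|Q_{ab}(x)|\le\rho\,Q_{aa}(x)$ for all $a$ and $x$. Let $\Psi_k(\rho)$ be the supremum of $\Delta_k/\mathcal J$ over all graphs, observed sets and $\rho$-dominant inputs satisfying Assumption 1.

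A $\rho$-dominant input has $\omega\le\rho\mathcal J/2$.

### B. An Example: Gaussian Inputs

Let $x\sim\mathcal N(0,M)$ with $M=Q^{-1}$. Conditional expectations are linear, so $\zeta^2\Delta_k$ is exactly the approximation error of [1]:
$$\zeta^2\Delta_k=\|F_U^*-\bar F_m\|_{M_{UU}}^2 .$$
Here $F_U^*$ is the oracle linear filter, $\bar F_m$ is the best filter in $\mathcal V_k$, $m=\dim\mathcal V_k$, and $\|F\|^2_{M_{UU}}=\mathbb E\|Fx_U\|^2$. Since $\mathbb E[\xi_W\mid x_W]=(M_{WW})^{-1}x_W$, the variational formula for a Schur complement gives
$$I_u(W)=\min\{\phi^\top Q\phi:\ \phi_u=1,\ \phi=0\text{ on }W\setminus\{u\}\}. \tag{2}$$

The diffusion example of [1] has $Q=L+\mu I$ and $y=(I-\zeta L)x$. It is $1$-dominant, with $\tau=1+\zeta\mu$ and $\omega=|E|$. Replacing each edge energy $(x_a-x_b)^2/2$ by $\log\cosh(x_a-x_b)$ gives a non-Gaussian $1$-dominant example with a nonlinear ambient map.

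## III. Performance Risk Bounds

Put $r_k=(k+1)/2$ for odd $k$, and $r_k=(k+\sqrt2)/2$ for even $k$.

**Theorem 1 (Worst-case approximation error).** Under Assumption 1, the following hold for every $k\ge0$.

(i) For $0<\rho<1$, define $\theta>0$ by $\cosh\theta=1/\rho$. Then
$$\tfrac12\Phi\le\Psi_k(\rho)\le134\,\Phi,\qquad \Phi=\Big(\tanh\theta+\frac1{k+1}\Big)^2e^{-2\theta(k+1)}.$$

(ii) Every $1$-dominant input satisfies $\Delta_k\le\omega/r_k^2$, and
$$\Psi_k(1)=\frac1{2r_k^2}=\begin{cases}2/(k+1)^2,&k\text{ odd},\\[2pt]2/(k+\sqrt2)^2,&k\text{ even}.\end{cases}$$

(iii) For every $\rho>1$, $\Psi_k(\rho)=1$.

The lower bounds are proved in Section IV-A and the upper bounds in Appendix A. Laplacian fields thus lie at the largest value of $\rho$ for which a uniform rate exists.

**Corollary 1 (Laplacian fields).** Let $x\sim\mathcal N(0,(L+\mu I)^{-1})$ and $y=(I-\zeta L)x$. For every $G$, $U$, $\mu>0$ and $k\ge0$,
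$$\|F_U^*-\bar F_m\|_{M_{UU}}^2\le\frac{4\zeta^2|E|}{(k+1)^2}. \tag{3}$$
For each odd $k$, the constant $4$ cannot be lowered, even on trees.

If instead $y=h(L)x$ for a polynomial $h$ of degree $r$, with $1\le r\le k+1$, the error is at most $4C_h^2|E|/(k-r+2)^2$. Here $C_h$ is the maximum of $|h'|$ on $[-\mu,\lambda_{\max}(L)]$.

*Proof.* Inequality (3) follows from Theorem 1(ii), and its sharpness from the first construction in Section IV-A.

For the last claim, write $h(t)=h(-\mu)+g(t)(t+\mu)$. Then $g$ has degree $r-1$, $\|g(L)\|\le C_h$, and
$$F_U^*=h(-\mu)I+g(L)_{UU}(M_{UU})^{-1}.$$
Replace $(M_{UU})^{-1}$ by its best approximation in $\mathcal V_{k-r+1}$. The resulting filter lies in $\mathcal V_k$ and has error at most $C_h^2\Delta_{k-r+1}$. ∎

These bounds concern the error summed over $U$. If $G$ has bounded degree and $U$ contains a fixed fraction of its nodes, the average error per observed node in (3) is $O(\zeta^2/k^2)$, however $U$ is placed.

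## IV. Extremal Constructions

We first prove the lower bounds in Theorem 1. Apart from the first, these constructions use weighted precision matrices, which need not be graph stationary. We then show that locality can also fail for stationary inputs on unweighted graphs.

### A. Lower Bounds in Theorem 1

In each construction the observed nodes are more than $k$ hops apart, so $U_u=\{u\}$. For a weighted Laplacian, the minimum in (2) is the effective conductance between $u$ and $W\setminus\{u\}$. In a star with $n$ arms of resistance $r$, the conductance between one leaf and the other leaves is
$$\frac1{r+r/(n-1)}=\frac{n-1}{nr}. \tag{4}$$

*Part (ii), odd $k$.* Join $n$ paths of length $r_k$ at a common center. Let $U$ be the set of leaves and $Q=L+\mu I$. The constant vector in (2) gives $I_u(\{u\})\le\mu N$, and (4) is a lower bound for $I_u(U)$. Hence
$$\Delta_k\ge(n-1)/r_k-\mu nN. \tag{5}$$
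Here $|E|=nr_k$ and $\mathcal J=2|E|+\mu N$. Letting $\mu\to0$ and then $n\to\infty$ proves the lower bound and the sharpness of (3).

*Part (ii), even $k$.* Take $n$ paths with $k/2$ unit edges each. Observe their outer endpoints, and join their inner endpoints by a clique with edge weights $\sqrt2/n$. Let $Q$ be the weighted Laplacian plus $\mu I$.

The clique is the Kron reduction of a star with conductances $\sqrt2$. The network is therefore equivalent to a star with arms of resistance $k/2+1/\sqrt2=r_k$, and (5) holds again. The total edge weight is $nk/2+(n-1)/\sqrt2\le nr_k$. The same limits give the claim.

*Part (iii).* Take a hidden star with $n$ arms of length $k+1$, leaves $a_1,\dots,a_n$ and Laplacian $L_0$. Attach an observed node $u_i$ to each $a_i$. For $0<s<\min(1,\rho-1)$, define
$$x^\top Qx=\sum_{i=1}^n(x_{u_i}-s^2x_{a_i})^2+s\,x_{U^c}^\top L_0x_{U^c}+\mu\|x\|^2.$$
This input is $(1+s)$-dominant. The vector equal to $1$ on $U$ and $s^{-2}$ elsewhere shows that $I_u(\{u\})\to0$ as $\mu\to0$.

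In the variables $(x_U,s^2x_{U^c})$, the first two terms form a star with arms of resistance $1+(k+1)s^3$. By (4),
$$\sum_{u\in U}I_u(U)\ge\frac{n-1}{1+(k+1)s^3}.$$
Let $\mu\to0$ and then $s\to0$, so that $\mathcal J\to n$. We obtain $\Psi_k(\rho)\ge1-1/n$ for every $n$.

*Part (i).* Put $K=k+1$ and $a=\coth\theta$. On the path $0,1,\dots,K$, observe $U=\{0,K\}$ and give the edge $\{i-1,i\}$ the weight
$$c_i=\frac1{(i+a-1)(i+a)}.$$
Let $Q=(\cosh\theta)D-A$, where $D$ and $A$ are the weighted degree and adjacency matrices. This input is $\rho$-dominant, and a telescoping sum gives $\mathcal J=2K\sinh\theta/(K+a)$.

Set $\phi_i=ie^{\theta i}$. Since $e^{\pm\theta}=(a\pm1)\sinh\theta$,
$$c_i(\phi_i\cosh\theta-\phi_{i-1})=\frac{e^{\theta i}\sinh\theta}{i+a},\qquad c_{i+1}(\phi_i\cosh\theta-\phi_{i+1})=-\frac{e^{\theta i}\sinh\theta}{i+a}.$$
Thus $Q\phi$ vanishes at the hidden nodes, and $\phi_0=0$. The Schur complement $S$ of $Q$ onto $U$ consequently satisfies
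$$S_{KK}=\frac{\sinh\theta}{K(K+a)},\qquad S_{0K}=-\frac{e^{-\theta K}\sinh\theta}{aK}.$$
It follows that
$$\Delta_k\ge I_0(U)-I_0(\{0\})=\frac{S_{0K}^2}{S_{KK}}=\frac{\mathcal J}{2}\Big(\frac1a+\frac1K\Big)^2e^{-2\theta K}.\qquad∎$$

### B. A Stationary Input That Requires Dense Filters

**Theorem 2.** For every $\varepsilon\in(0,1/2)$ there is an integer $d_0$ with the following property. There are arbitrarily large $d_0$-regular unweighted graphs, each with a set $U$ of size $N_0\ge(1-\varepsilon)N$ and a number $\lambda>\lambda_{\max}(L)$, such that the statements below hold for
$$x\sim\mathcal N(0,(\lambda I-L)^{-1}),\qquad y=(I-\zeta L)x,\qquad\sigma^2=\zeta^2(\lambda-d_0).$$

(i) The zero-hop filter $(1-\zeta\lambda)I$ has risk $\sigma^2N_0$. The oracle has risk at most $\varepsilon\sigma^2N_0$.

(ii) If $u\in U$, $W\subseteq U$ and $|W|\le(1-\varepsilon)N_0$, then every estimator of $y_u$ from $x_W$ has mean squared error at least $(1-\varepsilon)\sigma^2$.

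(iii) Every filter with at most $m$ nonzero entries has excess risk at least $(1-m/N_0^2-2\varepsilon)\sigma^2N_0$. In particular, for every $k$,
$$\|F_U^*-\bar F_m\|^2_{M_{UU}}\ge\Big(\frac{N_{>k}}{N_0^2}-2\varepsilon\Big)\sigma^2N_0,\qquad N_{>k}=N_0^2-\dim\mathcal V_k.$$

This model satisfies the assumptions of [1, Sec. IV]. Under the budget $m\le\alpha N_0^\beta$ of [1], with $\alpha$ and $\beta<2$ fixed, no admissible space $\mathcal V_k$ improves on the zero-hop filter by more than a fraction $\varepsilon+o(1)$. Words of length at most $r$ in $k$-hop primitives lie in $\mathcal V_{kr}$. By (ii), the filter algebras of [1] therefore need $kr=\Omega_\varepsilon(\log N)$ on these graphs.

The condition number of the input is unbounded as $N$ grows, as it must be in view of [3]. The theorem does not bound the size of banks whose basis filters are dense.

The construction uses the following lemma, proved in Appendix B.

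**Lemma 1.** Let $1/\eta\ge2$ be an integer. There are positive integers $d$, $h=\eta d$ and $D\ge d$ such that, for all large $n$, a set of $P=dn$ points has $h$ *hidden* and $D$ *observed* partitions into blocks of size $d$ with these properties.

(a) Any two blocks share at most one point.

(b) The indicator vectors of the hidden blocks, together with those of any collection of at least $\eta Dn$ observed blocks, span $\mathbb R^P$.

*Proof of Theorem 2.* Take $\eta=1/\lceil2/\varepsilon^2\rceil$. The nodes of $G$ are the blocks of Lemma 1, and two nodes are adjacent when the blocks intersect. Let $U$ be the set of observed blocks. Then $N_0=Dn\ge(1-\eta)N$, and by (a) the graph is regular of degree $d_0=d(h+D-1)$.

Let $B$ be the point–block incidence matrix, with columns $b_v$. By (a), $B^\top B=(d+d_0)I-L$. Put $\lambda=d+d_0+\mu$, with $\mu>0$ chosen below. Then
$$Q=B^\top B+\mu I,\qquad y=(1-\zeta\lambda)x+\zeta\xi,\qquad\mathbb E\xi_u^2=d+\mu.$$
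This gives the risk of the zero-hop filter.

Let $\Pi$ be the orthogonal projection onto the span of the hidden columns. Its rank is at most $hn=\eta P$. By (2), $I_u(U)\ge\mu+d-\|\Pi b_u\|^2$. Each row of $B_UB_U^\top$ has diagonal entry $D$ and exactly $D(d-1)$ other nonzero entries, all equal to $1$. By (1) and the Cauchy–Schwarz inequality, the oracle risk is at most
$$\zeta^2\operatorname{tr}(\Pi B_UB_U^\top)\le\zeta^2\sqrt{\eta P}\sqrt{2PD^2}=\sqrt{2\eta}\,\zeta^2dN_0\le\varepsilon\sigma^2N_0.$$
This proves (i).

For (ii), put $W'=W\cup\{u\}$. For large $n$ we have $|U\setminus W'|\ge\eta N_0$. By (b), there is a vector $\phi$ with $B\phi=0$, $\phi_u=1$ and $\phi=0$ on $W'\setminus\{u\}$. Hence $I_u(W')\le\mu\|\phi\|^2$. There are finitely many pairs $(u,W)$, and $\phi$ does not depend on $\mu$. Choose $\mu$ so that all these bounds are at most $\varepsilon d$, and apply (1).

For (iii), at most $m/((1-\varepsilon)N_0)$ rows have more than $(1-\varepsilon)N_0$ nonzero entries. Applying (ii) to the other rows gives risk at least $(1-\varepsilon-m/N_0^2)\sigma^2N_0$. Subtract the oracle risk. ∎

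## V. Conclusion

For the Laplacian diffusion model of SFL, the worst approximation error of $k$-hop filters has order $\zeta^2|E|/k^2$, with no dependence on the mass or the observed set. For smooth, strongly log-concave fields, dominance ratio one is the threshold for a uniform rate. Stationarity and bounded degree do not provide such a rate, and can leave almost every filter entry necessary.

One small gap remains. For unweighted graphs and even $k$, our results place the best coefficient of $\zeta^2|E|$ in (3) between $4/(k+2)^2$ and $4/(k+\sqrt2)^2$. It would also be useful to know the smallest condition number compatible with Theorem 2.

## Appendix A: Upper Bounds in Theorem 1

We use two classical results. Let $\nu\propto e^{-H_0}$ be a probability measure on $\mathbb R^J$, where $H_0$ is smooth and its Hessian lies between two positive multiples of $I$. Let $\mathcal H$ be the Sobolev space of functions that lie in $L^2(\nu)$ together with their gradients. For smooth $g$ with bounded gradient, the Helffer–Sjöstrand formula [9], [10] reads, in variational form,
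$$\operatorname{Var}_\nu g=\max_{Y\in\mathcal H^J}\int\Big(2\nabla g\cdot Y-\sum_{j\in J}|\nabla Y_j|^2-Y^\top(\nabla^2H_0)Y\Big)d\nu. \tag{6}$$
The Brascamp–Lieb inequality [12] is
$$\operatorname{Var}_\nu g\le\int\nabla g^\top(\nabla^2H_0)^{-1}\nabla g\,d\nu. \tag{7}$$

Fix $x_U$. From now on $\nu$ is the conditional law of $x_{U^c}$, a point mass if $U=V$. Gradients inside $\nu$-integrals act on the hidden coordinates. On $\mathcal H^V$ define the bounded coercive form
$$\mathfrak a(X,Y)=\int\Big(\sum_{v\in V}\nabla X_v\cdot\nabla Y_v+X^\top QY\Big)d\nu,\qquad\mathfrak a(X)=\mathfrak a(X,X).$$
Define the symmetric positive definite matrix $S=S(x_U)$ by
$$t^\top St=\min\{\mathfrak a(X):X_U\equiv t\},\qquad t\in\mathbb R^U.$$
For $u\in U$, put $Z=U\setminus U_u$ and $\gamma_u=S_{uZ}(S_{ZZ})^{-1}S_{Zu}$, with $\gamma_u=0$ if $Z$ is empty. The next lemma bounds the errors at all nodes through this single form.

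**Lemma 2.** $\Delta_k\le\mathbb E\sum_{u\in U}\gamma_u$.

*Proof.* Let $\bar H(x_U)=-\log\int e^{-H}dx_{U^c}$. Differentiation under the integral gives
$$\nabla\bar H=\mathbb E[\xi_U\mid x_U],\qquad\nabla^2\bar H=\mathbb E[Q_{UU}\mid x_U]-\operatorname{Cov}(\xi_U\mid x_U).$$
Apply (6) to $g=t\cdot\xi_U$, whose hidden gradient is $Q_{U^cU}t$, and substitute $X=(t,-Y)$. This gives $\nabla^2\bar H=S$. In particular, $\nabla^2\bar H$ lies between two positive multiples of $I$.

Next,
$$I_u(U)-I_u(U_u)=\mathbb E\operatorname{Var}(\partial_u\bar H\mid x_{U_u}).$$
Given $x_{U_u}$, the potential of $x_Z$ has Hessian $S_{ZZ}$, and $\partial_u\bar H$ has gradient $S_{Zu}$. Apply (7) and sum over $u$. ∎

Let $\mathcal X_u$ be the set of $X\in\mathcal H^V$ with $X_u=1$ and $X=0$ on $U_u\setminus\{u\}$. Let $\mathcal Y_u$ be the space of $Y\in\mathcal H^V$ that vanish on $U_u$. The minimizer $\psi^u$ of $\mathfrak a$ on $\mathcal X_u$ satisfies
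$$\mathfrak a(\psi^u,Y)=0\qquad(Y\in\mathcal Y_u). \tag{8}$$
By the definition of $S$,
$$S_{uu}-\gamma_u=\min\{t^\top St:\ t_u=1,\ t=0\text{ on }U_u\setminus\{u\}\}\ge\mathfrak a(\psi^u).$$
If $X\in\mathcal X_u$ vanishes at all nodes more than $k$ hops from $u$, then $S_{uu}\le\mathfrak a(X)$. For such $X$, (8) gives
$$\gamma_u\le\mathfrak a(X)-\mathfrak a(\psi^u)=\mathfrak a(X-\psi^u). \tag{9}$$

In the next two lemmas $\rho=1/\cosh\theta<1$. Their proofs use only that $Q$ is bounded, uniformly positive definite, supported on $G$ and $\rho$-dominant. They do not use its relation to $\nu$.

**Lemma 3 (Packing).** Let $W\subseteq U$ have all pairwise distances at most $k$. Then, $\nu$-almost everywhere, $g_a=\sum_{u\in W}|\psi_a^u|$ equals $1$ for $a\in W$ and is at most $\rho$ for $a\notin W$.

*Proof.* We have $W\subseteq U_u$ for every $u\in W$, so $g=1$ on $W$. We claim that, for $b\ne u$ and $0\le\varphi\in\mathcal H$,
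$$\int\big(\nabla|\psi_b^u|\cdot\nabla\varphi+Q_{bb}|\psi_b^u|\varphi\big)d\nu\le\int\sum_{a\ne b}|Q_{ab}||\psi_a^u|\varphi\,d\nu. \tag{10}$$
If $b\in U_u$, the left side is zero. Otherwise, first let $\varphi$ be bounded. In (8), take $Y$ supported at $b$, with $Y_b=\varphi\,\sigma_\delta(\psi^u_b)$ and $\sigma_\delta(t)=t/\sqrt{t^2+\delta^2}$. Discard the nonnegative term $\varphi\,\sigma_\delta'(\psi_b^u)|\nabla\psi_b^u|^2$ and let $\delta\to0$. This is Kato's argument, and it gives (10). Truncation extends (10) to unbounded $\varphi$.

Put $t_b=(g_b-\rho)^+$ for $b\notin W$, and $t=0$ on $W$. Then $g_a\le1+t_a$ at every node. For $b\notin W$, sum (10) over $u\in W$ with $\varphi=t_b$. Since $\nabla g_b\cdot\nabla t_b\ge0$,
$$\int Q_{bb}(t_b+\rho)t_b\,d\nu\le\int\sum_{a\ne b}|Q_{ab}|(1+t_a)t_b\,d\nu.$$
By dominance, the terms linear in $t$ may be dropped. Summing over $b$ and using $2t_at_b\le t_a^2+t_b^2$ yields
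$$\sum_b\int Q_{bb}t_b^2\,d\nu\le\rho\sum_b\int Q_{bb}t_b^2\,d\nu.$$
Hence $t=0$. ∎

Taking $W=\{u\}$ shows that $|\psi_a^u|\le\rho$ for all $a\ne u$.

**Lemma 4 (Cutoff).** Let $1\le\ell\le k+1$ be an integer. Let $\chi:V\to[0,1]$ satisfy $\chi_u=0$, and $\chi_a=1$ whenever $d_G(u,a)\ge\ell$. Then
$$\gamma_u\le\frac1{\cosh^2((k+1-\ell)\theta)}\int\sum_{\{a,b\}\in E}|Q_{ab}|\,|\psi^u_a\psi^u_b|\,(\chi_a-\chi_b)^2\,d\nu.$$

*Proof.* Write $\psi=\psi^u$. Both $\chi\psi$ and $\chi^2\psi$ lie in $\mathcal Y_u$. By (8),
$$\mathfrak a(\chi\psi)=\mathfrak a(\chi\psi)-\mathfrak a(\psi,\chi^2\psi)=-\int\sum_{\{a,b\}\in E}Q_{ab}\psi_a\psi_b(\chi_a-\chi_b)^2\,d\nu. \tag{11}$$

Give $\mathcal Y_u$ the inner product $\mathfrak d$ obtained from $\mathfrak a$ by deleting the off-diagonal entries of $Q$. Define $R$ by $\mathfrak a(X,Y)=\mathfrak d((I-R)X,Y)$. It is self-adjoint, and dominance gives $\|R\|\le\rho$. Since $\mathfrak d$ is a direct sum over nodes, $R$ enlarges node supports by at most one hop.

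Put $j=k+1-\ell$ and $q(t)=T_j(t/\rho)/T_j(1/\rho)$, where $T_j$ is the Chebyshev polynomial. Write $1-q(t)=(1-t)\tilde q(t)$. Then $\tilde q$ has degree $j-1$, or is zero if $j=0$. Consider
$$X=\psi-q(R)(\chi\psi)=(1-\chi)\psi+\tilde q(R)(I-R)(\chi\psi)\in\mathcal X_u.$$
If $d_G(u,b)>\ell$, then $\chi=1$ at $b$ and its neighbors, so $(I-R)(\chi\psi)$ vanishes at $b$ by (8). Thus $X$ is supported within $\ell+j-1=k$ hops of $u$.

On $[-\rho,\rho]$ we have $|q|\le1/\cosh(j\theta)$. The spectral theorem gives $\mathfrak a(X-\psi)\le\mathfrak a(\chi\psi)/\cosh^2(j\theta)$. Combine this with (9) and (11). ∎

*Proof of the upper bounds.* Suppose first that $\rho<1$. Put $K=k+1$ and $\omega_0=\int\sum_{\{a,b\}\in E}|Q_{ab}|\,d\nu$, so that $\mathbb E\omega_0=\omega$. We apply Lemma 4 with $\chi_a=\min(1,d_G(u,a)/r)$ for three choices of $r$.

First take $r=\ell$, an integer with $1\le\ell\le K/2$. An edge $\{a,b\}$ contributes only for those $u$ within $\ell-1$ hops of $a$ or $b$. These nodes have pairwise distances at most $2\ell-1\le k$. By Lemma 3, their values $|\psi_a^u\psi_b^u|$ sum to at most $1$. Hence
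$$\sum_u\gamma_u\le\frac{\omega_0}{\ell^2\cosh^2((K-\ell)\theta)}. \tag{12}$$

Next take $r=1$. Only edges at $u$ contribute, and $|\psi^u_b|\le\rho$ for $b\ne u$. Hence
$$\gamma_u\le\frac{\rho^2}{\cosh^2(k\theta)}\int Q_{uu}\,d\nu. \tag{13}$$

Finally, let $k$ be even and take $r=r_k$. The step of $\chi$ from distance $k/2$ to distance $k/2+1$ has square $1/(2r_k^2)$, and the earlier steps have square $1/r_k^2$. Since $|\psi^u|\le1$, every edge satisfies
$$|\psi_a^u\psi_b^u|(\chi_a-\chi_b)^2\le\frac{|\psi_a^u|\,\mathbf 1\{d_G(u,a)\le k/2\}+|\psi_b^u|\,\mathbf 1\{d_G(u,b)\le k/2\}}{2r_k^2}.$$
Sum over $u$, and apply Lemma 3 to the observed nodes in the balls of radius $k/2$ about $a$ and about $b$. This gives
$$\sum_u\gamma_u\le\omega_0/r_k^2. \tag{14}$$
For odd $k$, (14) follows from (12) with $\ell=r_k$.

*Part (ii).* For a $1$-dominant input, replace $Q$ by $Q+\delta I$ in $\mathfrak a$, keeping $\nu$ fixed. Since $Q$ is bounded, the new matrix has dominance ratio below one, so (14) applies. The resulting $S_\delta$ satisfies $S\preceq S_\delta\preceq(1+\delta/c)S$. Letting $\delta\to0$ proves (14) for $S$. Lemma 2 now gives $\Delta_k\le\omega/r_k^2\le\mathcal J/(2r_k^2)$.

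*Part (i).* If $\theta\ge1/2$ or $K\le2$, then $\tanh\theta+1/K\ge0.46$. By (13) and Lemma 2,
$$\Psi_k(\rho)\le16e^{-2\theta K}\le76\,\Phi.$$
Otherwise take $\ell=\lfloor\min(K/2,1/\theta)\rfloor$. Then $\ell\theta\le1$ and
$$1/\ell\le\max(3/K,3\theta/2)\le3(\tanh\theta+1/K).$$
By (12) and Lemma 2, $\Psi_k(\rho)\le2e^2\ell^{-2}e^{-2\theta K}\le18e^2\Phi<134\,\Phi$.

The upper bound in part (iii) is $\Delta_k\le\mathcal J$. ∎

## Appendix B: Proof of Lemma 1

Choose a prime $p\ge2\cdot4^{1/\eta}$, and then $\delta\in(0,1)$ with $\delta\log(ep/\delta)\le\eta/6$. Choose $d$ not divisible by $p$ such that $h=\eta d$ is an integer, $h\ge4$, and
$$\log(12epd^2)\le\frac{\eta d}{6p^2},\qquad e^{-4\delta d/p^2}\le\frac1p. \tag{15}$$
Put $D=\lceil2d\log_2p\rceil$. Generate the partitions independently, each by cutting a uniformly random ordering of the points into $n$ blocks. As $n\to\infty$, we show that (a) has probability bounded away from zero and that (b) has probability tending to one.

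*Property (a).* Add the partitions one at a time. Join two points in a graph $\Gamma$ if they already share a block. Its degrees are at most $\Lambda=(h+D)d$. Call an edge of $\Gamma$ a *conflict* if it lies within a block of the new partition. Let $a_t$ count the orderings with at most $t$ conflicts. The expected number of conflicts is at most $\Lambda d$, so $a_{2\Lambda d}\ge P!/2$.

Given a conflict $\{i,i'\}$, swap $i$ with a point $j$ such that neither of $i,j$ has a $\Gamma$-neighbor in the other's block. There are at least $P-2\Lambda d\ge P/2$ choices, and each lowers the number of conflicts. A given ordering arises from at most $\Lambda Pd$ such swaps, since a swap is specified by the ordered edge $(i,i')$ and a point $j$ in the block of $i'$.

Thus $a_t\le(1+2\Lambda d)a_{t-1}$. The new partition has no conflict with probability at least $\frac12(1+2\Lambda d)^{-2\Lambda d}$. Neither this bound nor the number of partitions depends on $n$.

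*Property (b).* The rank of an integer matrix over $\mathbb R$ is at least its rank over $\mathbb F_p$. It therefore suffices to exclude *bad* vectors: nonzero $z\in\mathbb F_p^P$ that sum to zero on all hidden blocks and on at least $\eta Dn$ observed blocks. Let $a$ be a most frequent entry of $z$, let $\Sigma=\{i:z_i\ne a\}$, and put $s=|\Sigma|/P$ and $s_0=1/(12d^2)$.

*Case $s\le s_0$.* Some hidden block misses $\Sigma$ and has sum $da$, so a bad vector has $a=0$. Then $j=|\Sigma|\ge1$, and no hidden block meets $\Sigma$ in exactly one point. In each hidden partition, $\Sigma$ must therefore be covered by $\lfloor j/2\rfloor$ blocks. This has probability at most
$$\binom n{\lfloor j/2\rfloor}\Big(\frac j{2n}\Big)^j\le\Big(\frac{ej}{2n}\Big)^{j/2}.$$
Using four hidden partitions and summing over $\Sigma$, the probability of this case is at most
$$\sum_{1\le j\le s_0P}\Big(\frac{e^3dj}{4n}\Big)^j.$$
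The $j$th term is at most $2^{-j}$ and tends to zero for fixed $j$. Hence the sum tends to zero.

For the remaining cases, fix $z$ and let $\pi$ be its empirical distribution. A random ordering of $z$ has the law of $P$ independent draws from $\pi$, conditioned to have empirical distribution $\pi$. The conditioning event has probability at least $(P+1)^{-p}$ [17, Thm. 11.1.4]. We may therefore compute with independent draws in all partitions, at the cost of a factor polynomial in $P$.

Two independent draws differ with probability at least $s$, and $1-\cos(2\pi/p)\ge8/p^2$. So every nontrivial Fourier coefficient of $\pi$ has squared modulus at most $1-8s/p^2$. By Fourier inversion, each block sum vanishes, independently of the others, with probability
$$q\le\frac1p+\Big(1-\frac1p\Big)e^{-4sd/p^2}\le e^{-\kappa(s)/3},\qquad\kappa(s)=\min(1,sd/p^2).$$

*Case $s_0<s\le\delta$.* At most $p(ep/s)^{sP}$ vectors have a given $s$. The choice of $\delta$ and (15) imply $s\log(ep/s)\le\eta\kappa(s)/6$. There are $\eta P$ hidden blocks. The expected number of bad vectors in this case is thus at most $\operatorname{poly}(P)\,e^{-\eta\kappa(s_0)P/6}$, which tends to zero.

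*Case $s>\delta$.* Here $q\le2/p$ by (15). With independent draws, at least $\eta Dn$ observed sums vanish with probability at most $2^{Dn}(2/p)^{\eta Dn}\le2^{-Dn}$. There are at most $p^P\le2^{Dn/2}$ vectors, so the expected number of bad vectors again tends to zero.

Hence (a) and (b) hold together with positive probability for all large $n$. ∎
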